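\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assm}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of the Sub-optimality Bound for Low-Rank Contextual Reinforcement Learning from Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank contextual reward models describe how human preferences vary between users. For a $d_x\times d_\phi$ reward matrix of rank $r$, Lee, Sun and Liu introduced the Pessimism in Reduced Subspace (PRS) policy. They bounded its sub-optimality after $N$ comparisons at the rate $\sqrt{((d_x+d_\phi)r+\log(1/\delta))/N}$, times a coverage coefficient. We give a short, self-contained proof for the same algorithm, including its non-convex first stage. The proof rests on the observation that both stages of PRS maximize a likelihood over the same linear subspace. One convexity lemma, one scalar moment bound and one matrix identity then control both stages. No contraction theorem for factored gradient descent, matrix concentration inequality or singular-subspace perturbation theorem is needed. The argument also gives a smaller second-order remainder.
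\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Factored Gradient Descent, Low-rankness, Pessimism, Preference Learning}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) learns a reward from pairwise comparisons and then chooses a policy for that reward. People disagree in such comparisons. A physician and a patient, for instance, may rank two explanations of a test result in opposite orders. \citet{lee2026} model this with the reward $x^\top\Theta^*\phi(s,a)$, where $x$ describes the user, $\phi(s,a)$ describes a query and an answer, and $\Theta^*\in\bbR^{d_x\times d_\phi}$ has rank $r$. Their Pessimism in Reduced Subspace (PRS) algorithm estimates a subspace by factored gradient descent, refits the model in that subspace, and acts pessimistically. Their main result, Theorem 2, bounds the sub-optimality of the resulting policy by
\begin{equation}\label{eq:rate}
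O\left(C^*\sqrt{\frac{(d_x+d_\phi)r+\log(1/\delta)}{N}}\right)
\end{equation}
with probability at least $1-\delta$. Here $C^*$ measures how well the $N$ comparisons cover the optimal policy.

Their proof, the only one we know of, meets three difficulties with separate tools. The first is \textbf{non-convexity}. It is treated by a contraction lemma imported from \citet{zhang2023}, a distance between factors modulo rotation, and the matrix Bernstein inequality \citep{tropp2012}. The second is \textbf{misspecification}, since the estimated subspace need not contain $\Theta^*$. It is treated by Wedin's $\sin\Theta$ theorem. The last is \textbf{uncertainty quantification} in the reduced model, which takes a second likelihood analysis and a tail bound for quadratic forms \citep{hsu2012}.

In this paper, we treat the three together. The argument has the following components.
\begin{enumerate}
\item \textbf{Comparing two likelihoods.} A matrix that fits the data at least as well as $\Theta'$ has error at most a constant times the error of $\Theta'$, plus a noise term. This follows from convexity and Taylor's formula.
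\item \textbf{Bounding the discarded block.} The distance from $\Theta^*$ to the reduced subspace $T$ is quadratic in the first-stage error. This is a one-line identity.
\item \textbf{Using the same subspace twice.} The first-stage estimate already maximizes its own likelihood over $T$. Taking $\Theta'$ to be the projection of $\Theta^*$ on $T$ gives
\[
\text{error}\ \le\ \text{constant}\cdot\text{error}^2+\text{noise}.
\]
Gradient descent does not increase its objective, so the error stays small enough to absorb the quadratic term. The same comparison, with the same $\Theta'$, then gives the second-stage confidence set.
\end{enumerate}

The original proof reaches \eqref{eq:rate} by establishing a finite-sample inequality and dropping an additive remainder of order $1/N$. We prove that inequality with a smaller remainder. We also show that the remainder is absorbed into \eqref{eq:rate} whenever $C^*$ stays away from zero, which holds if the optimal value is nonzero. Some such qualification is unavoidable: we give an instance with $C^*=0$ and a positive gap.

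\subsection{Related Work}

The ingredients of our proof come from three lines of work.
\begin{itemize}
\item \textbf{Pessimism with Preference Data:} The final policy comparison is the usual pessimism argument \citep{jin2021,li2022}, and it is the same as in \citet{lee2026}. \citet{zhu2023} combined it with likelihood bounds in the design norm for linear rewards. Our comparison lemma is a misspecified version of their bound, localized by a standard convexity device \citep[see, e.g.,][]{negahban2012}. The Gaussian averaging in our noise bound is the device of \citet{hsu2012}.

\item \textbf{Reduction to a Subspace:} Rotating into estimated singular subspaces and suppressing one block comes from low-rank bandits \citep{jun2019,kang2022}. The retained blocks form the tangent space of the rank-$r$ matrices at the estimate. The quadratic bound on the discarded block is Lemma 4.1 of \citet{wei2016}. Estimated tangent spaces are also used for inference from pairwise comparisons by \citet{li2026}.

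\item \textbf{Non-convex Low-rank Estimation:} Contraction analyses \citep{zhang2023,cui2026} follow the aligned factors along the whole trajectory. They yield linear convergence, which the sub-optimality theorem does not need. Closer to our approach, \citet{ha2018} prove local optimality by short arguments about stationary points. That the balancing penalty is inactive at stationary points appears in Theorem 3 of \citet{zhu2018}.
\end{itemize}
In summary, the individual tools are known, and we reprove the forms we use. Our contribution is to reduce both stages of PRS to a single comparison.

\subsection{Notations}

For matrices, $\langle A,A'\rangle=\tr(A^\top A')$, $\|A\|_F$ is the Frobenius norm, $\|A\|_2$ is the spectral norm, and $A^+$ is the Moore--Penrose inverse. We write $\|A\|_\Sigma^2=\vect(A)^\top\Sigma\vect(A)$ and use $\preceq$ for the semidefinite order. The nonzero singular values of $\Theta^*$ are $\sigma_1\ge\dots\ge\sigma_r$. The full and reduced dimensions are $p=d_xd_\phi$ and $k=(d_x+d_\phi)r-r^2$.

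\section{Problem Formulation}

In this section, we recall the setting of \citet{lee2026} in matrix notation.

\subsection{Contextual Preference Model}

In comparison $t\in\{1,\dots,N\}$, a user with context $x_t$ sees a query $s_t$ and answers $a_{t0},a_{t1}$, and reports the index $y_t\in\{0,1\}$ of the preferred answer. Put
\[
Z_t=x_t\big(\phi(s_t,a_{t1})-\phi(s_t,a_{t0})\big)^\top,\qquad \psi(u)=\log(1+e^u).
\]
Given the design $(Z_t)_{t\le N}$, the labels are independent and follow the Bradley--Terry--Luce model $\bbP(y_t=1)=\psi'(\langle Z_t,\Theta^*\rangle)$.

\subsection{Value of Policy}

Let $\rho$ be the evaluation distribution of $(x,s)$. A policy selects an answer $\pi(x,s)$ in the personalization problem and $\pi(s)$ in the distribution shift problem. In either case its value is
\[
J(\pi)=\langle M_\pi,\Theta^*\rangle,\qquad M_\pi=\bbE_{(x,s)\sim\rho}\,x\,\phi(s,\pi)^\top .
\]
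We write $\pi^*$ for a maximizer of $J$. Our proof applies to any policy class, so it covers both problems.

\section{Algorithm}\label{sec:alg}

In this section, we describe the three steps of PRS. The sample is split into parts $I_0$ and $I_1$ of sizes $N_0$ and $N_1=N-N_0$. For $i=0,1$, let
\[
\calL_i(\Theta)=\frac1{N_i}\sum_{t\in I_i}\Big(\psi(\langle Z_t,\Theta\rangle)-y_t\langle Z_t,\Theta\rangle\Big),\qquad
\Sigma_i=\frac1{N_i}\sum_{t\in I_i}\vect(Z_t)\vect(Z_t)^\top .
\]
The negative log-likelihood $\calL_i$ is convex and nonnegative.

\subsection{Estimation of the Low-rank Subspace}

This step uses only $I_0$. Let $\Theta^{(0)}=U_0D_0V_0^\top$ be the rank-$r$ truncated singular value decomposition of an initial estimate $\Theta_0$, and set $U^{(0)}=U_0D_0^{1/2}$, $V^{(0)}=V_0D_0^{1/2}$. Factored gradient descent on
\[
f(U,V)=\calL_0(UV^\top)+\tfrac18\|U^\top U-V^\top V\|_F^2
\]
alternates the updates
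\[
U^{(j+1)}=U^{(j)}-\eta\nabla_Uf(U^{(j)},V^{(j)}),\qquad
V^{(j+1)}=V^{(j)}-\eta\nabla_Vf(U^{(j+1)},V^{(j)}).
\]
As in the original analysis, we let $j\to\infty$. Thus $\hat\Theta=UV^\top$, where $(U,V)$ is any limit point of the iterates.

\subsection{Reduction to the Low-rank Subspace}

Let $P$ and $Q$ be the orthogonal projections on the column and row spaces of $\hat\Theta$. Define
\[
T=\{A:(I-P)A(I-Q)=0\},\qquad R=(I-P)\Theta^*(I-Q),\qquad \Theta_T^*=\Theta^*-R .
\]
Then $\hat\Theta\in T$, the matrix $\Theta_T^*$ is the orthogonal projection of $\Theta^*$ on $T$, and $\dim T=k$ when $\hat\Theta$ has rank $r$. The second-stage estimate $\hat\Theta_T$ is the minimizer of $\calL_1$ over $T$.

The rotation-truncation-vectorization map of \citet{lee2026} lists the coordinates of the projection on $T$ in an orthonormal basis. Their vectors $\theta^*_{rtv}$ and $\hat\theta_{rtv}$ are therefore the coordinates of $\Theta_T^*$ and $\hat\Theta_T$. If $W$ is the second-moment matrix of the reduced features in $I_1$, then $\|\cdot\|_W$ is the restriction of $\|\cdot\|_{\Sigma_1}$ to $T$.

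\subsection{Pessimism in the Reduced Low-rank Space}

Given a threshold $C$, the PRS policy $\hat\pi$ maximizes
\[
\hat J(\pi)=\min_{A\in\calC}\langle M_\pi,A\rangle,\qquad \calC=\{A\in T:\|A-\hat\Theta_T\|_W\le C\}.
\]
The concentratability coefficient is the $W^{-1}$-norm of the reduced coordinates of $M_{\pi^*}$. Equivalently,
\begin{equation}\label{eq:Cstar}
C^*=\max\{\langle M_{\pi^*},A\rangle:A\in T,\ \|A\|_W\le1\}.
\end{equation}

\section{Theory}

In this section, we state the assumptions, the bounds for the two stages, and the sub-optimality theorem. All proofs are in Section \ref{sec:proofs}.

\subsection{Assumptions}

We use the two assumptions of \citet{lee2026}.

\begin{assm}[Boundedness]\label{a:bdd}
All contexts and features satisfy $\|x\|_2\le B_x$ and $\|\phi(s,a)\|_2\le B_\phi$. Moreover, $\|\Theta\|_F\le B_\theta$ whenever $\|\Theta-\Theta^*\|_F\le1$.
\end{assm}

\begin{assm}[Positive Definite Second Moment]\label{a:cov}
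The $Z_t$ are independent and identically distributed, and $\Sigma=\bbE\vect(Z_t)\vect(Z_t)^\top$ is positive definite.
\end{assm}

Put $B=2B_xB_\phi$, so that $\|Z_t\|_F\le B$ and $\|M_\pi\|_F\le B/2$. For constants $0<\lambda\le\Lambda$, define
\[
\gamma=\psi''(BB_\theta)\le\frac14,\qquad
\kappa=\sqrt{\frac{\Lambda}{4\gamma}}\ge\sqrt\Lambda,\qquad
\tau=\min\Big\{\sqrt\lambda,\ \frac{\lambda\sigma_r}{2\kappa}\Big\}.
\]
For $\delta\in(0,1)$ and $\ell=\log(3/\delta)$, the noise levels of the two stages are
\[
\xi_0=\sqrt{(p+\ell)/N_0},\qquad \xi_1=\sqrt{(k+\ell)/N_1}.
\]
The finite-sample results are conditional on the design and use the following conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{Design:} $\lambda I\preceq\Sigma_i\preceq\Lambda I$ for $i=0,1$.
\item \emph{Sample size:} $\max\{\xi_0,\xi_1\}\le\gamma\tau/6$.
\item \emph{Initial estimate:} $\|\Theta_0-\Theta^*\|_F\le\tau/(4\kappa)$.
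\item \emph{Step size:} $\eta=c_1/\sigma_1$ with $0<c_1\le8/\big((\Lambda+6)(4+\sqrt\lambda)\big)$.
\end{enumerate}

\begin{rmk}[Role of the Conditions]
The original proof also works with the eigenvalues of the sample second moment and takes $N_0$ large. It assumes $\eta=c_1/\sigma_1$ and $\|\Theta_0-\Theta^*\|_F\le c_2\sqrt{\sigma_r}$ for problem-dependent constants $c_1,c_2$. Conditions (C3) and (C4) are our choices of these constants. They differ from the values in the contraction lemma used there, and our initial radius can be the smaller one. We show that (C1)--(C3) hold with high probability for large $N$ under Assumptions \ref{a:bdd} and \ref{a:cov} alone when $\Theta_0$ is the unconstrained maximum likelihood estimator, which is the initializer that \citet{lee2026} use.
\end{rmk}

\subsection{Main Results}

We begin with the first stage.

\begin{thm}[Estimation Bound]\label{t:est}
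Suppose Assumption \ref{a:bdd} and (C1)--(C4) hold. With probability at least $1-\delta/3$, the iterates are bounded, $\hat\Theta$ has rank $r$, and
\[
\|\hat\Theta-\Theta^*\|_F\le\frac{4\xi_0}{\gamma\sqrt\lambda}.
\]
\end{thm}

\begin{cor}[Truncation Error]\label{c:trunc}
On the same event, $\|R\|_F\le S:=16\xi_0^2/(\gamma^2\lambda\sigma_r)$.
\end{cor}

\begin{rmk}[The Full Dimension Costs Nothing]\label{r:dim}
Although $\xi_0$ involves $p=d_xd_\phi$, we have $p\lambda\le\tr\Sigma_0\le B^2$. Hence
\[
\|\hat\Theta-\Theta^*\|_F\le\frac{4B}{\gamma\lambda}\sqrt{\frac{1+\ell}{N_0}},\qquad
S\le\frac{16B^2(1+\ell)}{\gamma^2\lambda^2\sigma_rN_0}.
\]
Up to numerical constants, these improve the corresponding bounds of \citet{lee2026} by the factors $\sqrt{r\sigma_1/\sigma_r}$ and $r(\sigma_1/\sigma_r)^2$, and they remove $d_x+d_\phi$ from the logarithm. This is why matrix concentration is unnecessary.
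\end{rmk}

Next comes the confidence bound for the second stage.

\begin{lem}[Confidence Bound]\label{l:conf}
Under the hypotheses of Theorem \ref{t:est}, with probability at least $1-2\delta/3$, the conclusions above hold, $\hat\Theta_T$ exists, and
\[
\|\hat\Theta_T-\Theta_T^*\|_W\le C_0:=2\xi_1/\gamma+2\kappa S .
\]
\end{lem}

Finally, we state the main theorem in finite-sample form and as a rate.

\begin{thm}[Upper Bound of Sub-optimality]\label{t:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose Assumption \ref{a:bdd} and (C1)--(C4) hold, and let $C\ge C_0$. With probability at least $1-2\delta/3$,
\[
J(\pi^*)-J(\hat\pi)\le2CC^*+BS .
\]
\item Suppose Assumptions \ref{a:bdd} and \ref{a:cov} hold and $N_0,N_1\ge cN$ for a constant $c>0$. Put $\lambda=\frac12\lambda_{\min}(\Sigma)$ and $\Lambda=\frac32\lambda_{\max}(\Sigma)$. Run PRS with $C=3\xi_1/\gamma$, a step size satisfying (C4), and an initial estimate that either satisfies (C3) or minimizes $\calL_0$. For every $c_*>0$ there is $n_*$, not depending on $N$ or $\delta$, such that for $N\ge n_*\log(3/\delta)$,
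\[
J(\pi^*)-J(\hat\pi)\le\frac7\gamma\max\{C^*,c_*\}\sqrt{\frac{(d_x+d_\phi)r+\log(3/\delta)}{cN}}
\]
with probability at least $1-\delta$. If $J(\pi^*)\ne0$, this also holds with $c_*=0$.
\end{enumerate}
\end{thm}

\begin{rmk}[Comparison with the Original Bound]
The inequality established in the proof of Theorem 2 of \citet{lee2026} is
\[
J(\pi^*)-J(\hat\pi)\le\frac{2C^*}{\gamma}\left(\sqrt{C_3\frac{k+\log(1/\delta)}{N_1}}+\frac{B}{4}S_\perp\sqrt k\right)+BS_\perp ,
\]
where $C_3$ is a constant and $S_\perp$ is their truncation bound. We may take $\Lambda\le B^2$ in (C1), and then part (a) with $C=C_0$ gives
\[
J(\pi^*)-J(\hat\pi)\le\frac{2C^*}{\gamma}\Big(2\xi_1+\frac B2S\Big)+BS .
\]
By Remark \ref{r:dim}, this implies their inequality up to numerical constants. Their final step drops the terms containing $S_\perp$. The constant $c_*$ in part (b) accounts for the one that has no factor $C^*$. Proposition \ref{p:ex} shows that $c_*=0$ is not possible on every instance.
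\end{rmk}

\begin{rmk}[Choice of $W$]
\citet{lee2026} define $W$ from $I_0$ when describing the algorithm and use $I_1$ in the proof. Part (b) covers both choices. On the event used in its proof the two norms are within a factor $\sqrt3$, so for $I_0$ it suffices to multiply $C$ and the bound by $\sqrt3$.
\end{rmk}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplementary Materials}\end{center}

\noindent Section \ref{sec:proofs} contains the complete proof of Theorem \ref{t:main}. Section \ref{sec:ex} gives the example with $C^*=0$, which the proof does not use.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Supporting Lemmas}

Throughout this subsection, the design is fixed and Assumption \ref{a:bdd} and (C1) hold. Write
\[
G_i=\nabla\calL_i(\Theta^*)=\frac1{N_i}\sum_{t\in I_i}\epsilon_tZ_t,\qquad \epsilon_t=\bbE y_t-y_t .
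\]

\begin{lem}[Noise]\label{l:noise}
Let $\calH$ be a fixed $m$-dimensional space of matrices and let $\xi=\sqrt{(m+\ell)/N_i}$. With probability at least $1-\delta/3$,
\begin{equation}\label{eq:noise}
|\langle G_i,A\rangle|\le\xi\|A\|_{\Sigma_i}\qquad\text{for all }A\in\calH .
\end{equation}
\end{lem}

\begin{proof}
Take a basis $A_1,\dots,A_m$ of $\calH$ that is orthonormal for $\|\cdot\|_{\Sigma_i}$, and put $w_j=\sqrt{N_i}\langle G_i,A_j\rangle$. By Cauchy--Schwarz, it suffices to have $\|w\|_2^2\le m+\ell$. Each $\epsilon_t$ is centered and lies in an interval of length one, so Hoeffding's lemma gives $\bbE e^{u\epsilon_t}\le e^{u^2/8}$. By independence, $\bbE e^{g^\top w}\le e^{\|g\|_2^2/8}$ for every $g\in\bbR^m$. Averaging both sides over $g\sim N(0,2I_m)$ gives $\bbE e^{\|w\|_2^2}\le2^{m/2}$. By Markov's inequality, $\bbP(\|w\|_2^2>m+\ell)\le e^{-\ell}=\delta/3$.
\end{proof}

The next lemma does not require $\Theta^*\in\calH$.

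\begin{lem}[Comparison]\label{l:comp}
Suppose \eqref{eq:noise} holds, and let $\Theta,\Theta'\in\calH$ satisfy $\calL_i(\Theta)\le\calL_i(\Theta')$. Then
\[
\|\Theta-\Theta^*\|_{\Sigma_i}\le\kappa\|\Theta'-\Theta^*\|_F+2\xi/\gamma ,
\]
provided that the right side is less than $\sqrt\lambda$.
\end{lem}

\begin{proof}
Since $0\le\psi''\le1/4$, Taylor's formula gives, for every $\Delta$,
\begin{equation}\label{eq:taylor}
0\le\calL_i(\Theta^*+\Delta)-\calL_i(\Theta^*)-\langle G_i,\Delta\rangle\le\frac\Lambda8\|\Delta\|_F^2=\frac\gamma2\big(\kappa\|\Delta\|_F\big)^2 .
\end{equation}
If $\|\Delta\|_{\Sigma_i}\le\sqrt\lambda$, then $\|\Delta\|_F\le1$, and $\psi''$ is evaluated only on $[-BB_\theta,BB_\theta]$. The lower bound then improves to $\frac\gamma2\|\Delta\|_{\Sigma_i}^2$.

Put $\alpha=\|\Theta-\Theta^*\|_{\Sigma_i}$ and $\beta=\kappa\|\Theta'-\Theta^*\|_F\ge\|\Theta'-\Theta^*\|_{\Sigma_i}$, and suppose $\alpha>\beta+2\xi/\gamma$. If $\alpha>\sqrt\lambda$, move $\Theta$ along the segment toward $\Theta'$ until $\alpha=\sqrt\lambda$. This preserves $\alpha>\beta+2\xi/\gamma$ and, by convexity, $\calL_i(\Theta)\le\calL_i(\Theta')$. Now
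\[
0\ge\calL_i(\Theta)-\calL_i(\Theta')\ge\frac\gamma2(\alpha^2-\beta^2)-\xi(\alpha+\beta)
=\frac\gamma2(\alpha+\beta)\Big(\alpha-\beta-\frac{2\xi}\gamma\Big)>0,
\]
a contradiction.
\end{proof}

\begin{lem}[Discarded Block]\label{l:block}
$\|R\|_F\le\|\hat\Theta-\Theta^*\|_F^2/\sigma_r$.
\end{lem}

\begin{proof}
Let $\Delta=\Theta^*-\hat\Theta$. Since $\Theta^*=\Theta^*(\Theta^*)^+\Theta^*$ and $(I-P)\hat\Theta=0=\hat\Theta(I-Q)$, we have $R=(I-P)\Delta(\Theta^*)^+\Delta(I-Q)$. Finally, $\|(\Theta^*)^+\|_2=1/\sigma_r$.
\end{proof}

\subsection{Proof of Theorem \ref{t:est} and Corollary \ref{c:trunc}}

Let $\calE_0$ be the event \eqref{eq:noise} with $i=0$, $\calH=\bbR^{d_x\times d_\phi}$ and $\xi=\xi_0$. It has probability at least $1-\delta/3$, and we argue deterministically on it. Write $D=U^\top U-V^\top V$ and
\[
\calK=\big\{(U,V):f(U,V)\le f(U^{(0)},V^{(0)})=\calL_0(\Theta^{(0)})\big\}.
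\]

\paragraph{Step 1: the set $\calK$ is small.}
Since $\Theta^{(0)}$ is a best rank-$r$ approximation of $\Theta_0$, we have $\|\Theta^{(0)}-\Theta^*\|_F\le2\|\Theta_0-\Theta^*\|_F\le\tau/(2\kappa)$. For $(U,V)\in\calK$, Lemma \ref{l:comp} with $\Theta'=\Theta^{(0)}$ gives
\begin{equation}\label{eq:trap}
\|UV^\top-\Theta^*\|_{\Sigma_0}\le\tau/2+\tau/3<\tau .
\end{equation}
As $\tau\le\sqrt\lambda\,\sigma_r/2$, it follows that $\|UV^\top-\Theta^*\|_F\le\sigma_r/2$. So $UV^\top$ has rank $r$ and spectral norm at most $2\sigma_1$. By \eqref{eq:noise} and \eqref{eq:taylor},
\[
\tfrac18\|D\|_F^2\le\calL_0(\Theta^{(0)})-\calL_0(UV^\top)\le\tfrac\gamma2(\tau/2)^2+\xi_0(\tau/2+\tau)\le\tfrac38\gamma\tau^2,
\]
so $\|D\|_F\le\tau$. The identity $(UU^\top)^2=UDU^\top+(UV^\top)(UV^\top)^\top$ gives $\|U\|_2^4\le\tau\|U\|_2^2+(2\sigma_1)^2$, and likewise for $V$. Hence $\calK$ is compact, and on it
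\begin{equation}\label{eq:factors}
\|U\|_2^2,\ \|V\|_2^2\le2\sigma_1+\tau\le(4+\sqrt\lambda)\sigma_1/2 .
\end{equation}

\paragraph{Step 2: limit points lie in $\calK$ and are stationary.}
This is the usual descent argument. At a point of $\calK$, the second derivative of $f(\cdot,V)$ in a direction $X$ with $\|X\|_F=1$ is at most
\[
\tfrac\Lambda4\|XV^\top\|_F^2+\tfrac14\|U^\top X+X^\top U\|_F^2+\tfrac12\langle D,X^\top X\rangle
\le\tfrac\Lambda4\|V\|_2^2+\tfrac32\|U\|_2^2\le1/\eta ,
\]
by $D\preceq U^\top U$, \eqref{eq:factors} and (C4). Take $(U,V)\in\calK$ with $Y=\nabla_Uf(U,V)\ne0$, and put $h(u)=f(U-uY,V)-f(U,V)$. Since $h'(0)<0$ and $\calK$ is bounded, $h$ has a first positive zero $u_0$. For $0\le u\le u_0$ the point $(U-uY,V)$ lies in $\calK$, so
\[
h(u)\le\big(-u+u^2/(2\eta)\big)\|Y\|_F^2 .
\]
Taking $u=u_0$ gives $u_0\ge2\eta$. Taking $u=\eta$ then gives $h(\eta)\le-\frac\eta2\|Y\|_F^2$. The same holds for an update of $V$. Thus the iterates stay in $\calK$ and, since $f\ge0$, the gradients used in the updates tend to zero. In particular $U^{(j+1)}-U^{(j)}\to0$, so both partial gradients vanish at every limit point.

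\paragraph{Step 3: $\hat\Theta$ minimizes $\calL_0$ over $T$.}
Let $(U,V)$ be the limit point and let $G=\nabla\calL_0(\hat\Theta)$. Stationarity reads
\[
GV+\tfrac12UD=0,\qquad G^\top U-\tfrac12VD=0 .
\]
Since $D$ is symmetric, $\langle GV,UD\rangle=\langle G^\top U,VD\rangle$, that is, $-\|UD\|_F^2=\|VD\|_F^2$. Both sides vanish, so $GV=0$ and $G^\top U=0$. Therefore $G=(I-P)G(I-Q)$ is orthogonal to $T$. As $\hat\Theta\in T$ and $\calL_0$ is convex, $\hat\Theta$ minimizes $\calL_0$ over $T$.

\paragraph{Step 4: the error bounds itself.}
Let $\alpha=\|\hat\Theta-\Theta^*\|_{\Sigma_0}$, which is less than $\tau$ by \eqref{eq:trap}. By Lemma \ref{l:block},
\begin{equation}\label{eq:self}
\kappa\|R\|_F\le\frac{\kappa\alpha^2}{\lambda\sigma_r}\le\frac{\alpha^2}{2\tau}\le\frac\alpha2 .
\end{equation}
Step 3 gives $\calL_0(\hat\Theta)\le\calL_0(\Theta_T^*)$, and $\alpha/2+2\xi_0/\gamma<\tau\le\sqrt\lambda$. So Lemma \ref{l:comp} with $\Theta'=\Theta_T^*$ yields $\alpha\le\alpha/2+2\xi_0/\gamma$, that is, $\alpha\le4\xi_0/\gamma$. Theorem \ref{t:est} follows from (C1), and Corollary \ref{c:trunc} follows from Lemma \ref{l:block}. \qed

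\subsection{Proof of Lemma \ref{l:conf}}

Condition on first-stage data in $\calE_0$. Then $T$ is a fixed space of dimension $k$, so \eqref{eq:noise} holds with $i=1$, $\calH=T$ and $\xi=\xi_1$, except with probability $\delta/3$. As in \eqref{eq:self}, $\kappa S\le(4\xi_0/\gamma)^2/(2\tau)\le\tau/2$, so $\kappa S+2\xi_1/\gamma<\sqrt\lambda$. Apply Lemma \ref{l:comp}, again with $\Theta'=\Theta_T^*$. Every $\Theta\in T$ with $\calL_1(\Theta)\le\calL_1(\Theta_T^*)$ satisfies
\[
\|\Theta-\Theta_T^*\|_{\Sigma_1}\le\|\Theta-\Theta^*\|_{\Sigma_1}+\|R\|_{\Sigma_1}\le(\kappa S+2\xi_1/\gamma)+\kappa S=C_0 .
\]
These $\Theta$ form a nonempty compact set, so $\hat\Theta_T$ exists and is one of them. \qed

\subsection{Proof of Theorem \ref{t:main}}

\paragraph{Part (a).}
On the event of Lemma \ref{l:conf}, the set $\calC$ contains $\Theta_T^*$ and has diameter $2C$ in $\|\cdot\|_W$. By \eqref{eq:Cstar} and the definition of $\hat\pi$,
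\[
\langle M_{\pi^*},\Theta_T^*\rangle-2CC^*\le\hat J(\pi^*)\le\hat J(\hat\pi)\le\langle M_{\hat\pi},\Theta_T^*\rangle .
\]
Replacing $\Theta_T^*$ by $\Theta^*=\Theta_T^*+R$ changes each of the two inner products by at most $BS/2$. This proves (a).

\paragraph{Part (b).}
We check the hypotheses of (a) when $N/\ell$ is large. The entries of $\vect(Z_t)\vect(Z_t)^\top$ lie in $[-B^2,B^2]$. By Hoeffding's inequality and a union bound, all entries of $\Sigma_0-\Sigma$ and $\Sigma_1-\Sigma$ are at most $\lambda/p$ in absolute value, except with probability
\[
4p^2\exp\big(-cN\lambda^2/(2p^2B^4)\big).
\]
This is at most $\delta/3$ once $N/\ell$ is large. Outside the exceptional event, $\frac12\Sigma\preceq\Sigma_i\preceq\frac32\Sigma$, which gives (C1).

Since $\ell>1$ and $\xi_1\ge\sqrt{\ell/N}$, the quantities $\xi_0$, $\xi_1$ and $S/\xi_1$ are all $O(\sqrt{\ell/N})$, uniformly in $\delta$. So for large $N/\ell$ we have (C2), $C_0\le3\xi_1/\gamma$ and $BS\le c_*\xi_1/\gamma$. On $\calE_0$, Lemma \ref{l:comp} with $\Theta'=\Theta^*$ shows that the minimizer of $\calL_0$ exists and lies within Frobenius distance $2\xi_0/(\gamma\sqrt\lambda)$ of $\Theta^*$. For large $N/\ell$ it therefore satisfies (C3) on $\calE_0$, the only event on which (C3) was used. Part (a) now gives
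\[
J(\pi^*)-J(\hat\pi)\le(6C^*+c_*)\xi_1/\gamma
\]
with probability at least $1-\delta$, which implies the stated bound.

Finally, suppose $J(\pi^*)\ne0$. Since $\|\Theta_T^*\|_W\le BB_\theta$, taking $A=\pm\Theta_T^*/(BB_\theta)$ in \eqref{eq:Cstar} gives, on the same event and for large $N/\ell$,
\[
C^*\ge\frac{|J(\pi^*)|-BS/2}{BB_\theta}\ge\frac{|J(\pi^*)|}{2BB_\theta}.
\]
Apply the bound just proved with $c_*$ equal to the right side, so that $\max\{C^*,c_*\}=C^*$. \qed

\section{Necessity of the Remainder}\label{sec:ex}

\begin{prop}[A Degenerate Instance]\label{p:ex}
There is an instance satisfying Assumptions \ref{a:bdd} and \ref{a:cov} with the following property. Run PRS as in Theorem \ref{t:main}(b), starting from the minimizer of $\calL_0$. For each $\delta$ and all large $N$, with probability at least $1-\delta$, we have $C^*=0$ and $J(\pi^*)-J(\hat\pi)>0$.
\end{prop}

\begin{proof}
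Let $d_x=d_\phi=2$ and $\Theta^*=uv^\top$, with unit vectors $u,v$ to be chosen. Answers are the points of the closed unit disc. There are two queries, with $\phi(s,a)=a$ and $\phi(s',a)=a-v$. The offline data use the query $s$, with $x_t=e_i$, $a_{t0}=0$ and $a_{t1}=e_j$ for uniformly random $i,j\in\{1,2\}$. Thus $\Sigma=I/4$.

Policies are personalized and are evaluated on $s'$, with $x$ uniform on the half of the unit circle where $u^\top x>0$. The reward is $(u^\top x)(v^\top a-1)$, which is negative unless $a=v$. Hence $\pi^*\equiv v$, $M_{\pi^*}=0$ and $C^*=0$.

The space $T$ is determined by the offline data. Over all sample sizes it takes values in a countable family that does not depend on $(u,v)$. Also, $uv^\top\in T$ only if $(I-P)u=0$ or $(I-Q)v=0$. We can therefore choose $u,v$ so that $\Theta^*$ lies in no member of this family. On the event in the proof of Theorem \ref{t:main}(b), every element of $\calC$ is within Frobenius distance $S+2C/\sqrt\lambda$ of $\Theta^*$, so $0\notin\calC$ for large $N$. Then $\calC$ contains no multiple of $\Theta^*$.

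The function
\[
H(A)=\max_\pi\langle M_\pi,A\rangle=\bbE\big(\|A^\top x\|_2-v^\top A^\top x\big)
\]
is continuous and nonnegative. If $H(A)=0$, then $A^\top x$ is a nonnegative multiple of $v$ on the whole half circle. This forces $A=wv^\top$ with $w^\top x\ge0$ whenever $u^\top x>0$, so $A$ is a multiple of $\Theta^*$. Hence $\min_{\calC}H>0$.

The sets $\{M_\pi\}$ and $\calC$ are compact and convex, so the minimax theorem for bilinear functions gives $\hat J(\hat\pi)=\min_{\calC}H>0$. Thus $M_{\hat\pi}\ne0$. It follows that $\hat\pi\ne v$ on a set of positive probability, and $J(\hat\pi)<0=J(\pi^*)$.
\end{proof}

\end{document}
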